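# The Price of Precomputed Influence Sketches in Budgeted Viral Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

A host that markets several products over a large social network would like to compress each diffusion network once, and then allocate seed users from the compressed data as prices and user limits become known. Du, Liang, Balcan and Song (2013) proposed an algorithm of this form. It keeps polylogarithmically many samples per user and product, and its stated approximation ratio for uniform costs is roughly $1/3$.

We determine how well any algorithm of this form can do. If each product may seed up to $b$ users, then on large networks a ratio $\rho$ requires $\Omega(\rho^2 b)$ bits per user and product, and $\widetilde O(\rho^2 b)$ bits suffice. The lower bound holds for arbitrary summaries and unlimited computation, already for one product. In particular, the $1/3$ guarantee cannot hold at the stated sample size. For unrestricted budgets on $n$ users, even $n^{2-\varepsilon}$ bits per network give only a polynomially small ratio. In contrast, when the constraints treat all users alike, $O(\log^3 n)$ bits per user give a constant ratio for every budget and any number of products.

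## 1 Introduction

Viral marketing requires comparing the influence of a great many seed sets, and simulating each one is too slow on a large network. Scalable methods therefore work from short randomized sketches (Cohen, 1997; Du et al., 2013b; Cohen et al., 2014). The BudgetMax algorithm of Du et al. (2013a) brings this approach to multiple products with user and budget constraints. It has two phases:

- **Preprocessing:** each product's network is summarized by ConTinEst (Du et al., 2013b), without reference to the constraints.
- **Allocation:** a threshold greedy algorithm selects seeds under the constraints, using the summaries to estimate influence.

We ask what ratio is possible when both phases may be replaced by arbitrary procedures and only the size of the summaries is limited. For one product with only a cardinality constraint the question is trivial, since the summary can list the users in greedy order. It becomes substantial with the user limits and user-specific costs of Du et al. (2013a).

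Several earlier results concern the space needed to *estimate values*. Coverage functions on $n$ sets have accurate sketches of $\widetilde O(n^2)$ bits (Badanidiyuru et al., 2012). Liberty et al. (2016), Kapralov et al. (2021) and Chierichetti et al. (2026) prove lower bounds for accurately sketching coverage and related functions. Such bounds do not by themselves limit optimization. Indeed, Bateni et al. (2017) solve cardinality-constrained maximum coverage from a sketch of size $\widetilde O(n)$, whereas a union bound over seed sets would use $\widetilde O(nb)$.

Trade-offs for *optimization* are known in other models. Indyk and Vakilian (2019) find a quadratic dependence of space on the ratio in edge streams. Seddighin (2026) proves an $O(1/\sqrt b)$ barrier for influence maximization with linear query cost. Both restrict access to the input, while our preprocessing sees the entire network. The closest model is that of Antonellis et al. (2009), where a later query specifies which elements must be covered. Their query changes the objective. Our objective is fully known during preprocessing, and only the constraints arrive later.

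Our hard instances use a variant of the Matching-Contractors of Assadi et al. (2025), introduced for load balancing; see also Hoppenworth et al. (2026). Our first construction adapts their use of strings and coordinate sets with small overlaps. The second uses the midpoint geometry of Behrend (1946) and Alon et al. (2012). The sharp exponent comes from two further ingredients. One is a contractor whose residual neighborhoods exceed the degree of a single vertex by only a constant factor. The other is a query that reveals hidden bits through both erasures and rare errors.

Our contributions are as follows.

- With $s$ bits per user, the best ratio on large networks is $\min\{1,\sqrt{s/b}\}$ up to logarithmic factors (Theorems 1 and 2). For a constant ratio, the factor $b$ in the union bound is therefore necessary.
- Summaries of $n^{2-\varepsilon}$ bits lose a factor $n^{\Omega_\varepsilon(1)}$ (Theorem 3). The same loss follows for estimating coverage functions.
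- If users are interchangeable in the constraints, polylogarithmically many bits per user suffice (Theorem 4).

We first define the model and give the matching algorithm. We then present the guarantees and their consequence for BudgetMax. Complete proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Diffusion of Multiple Products

There are $k$ products and a set $V$ of $n$ users. Product $i$ has a deadline $T_i$ and a directed network on $V$ with independent random edge delays. Its influence $\sigma_i(R)$ is the expected number of users at delay distance at most $T_i$ from the seed set $R$. This function is monotone and submodular, and $1\le\sigma_i(R)\le n$ for $R\neq\emptyset$.

An allocation $(R_1,\dots,R_k)$ has value $\sum_i a_i\sigma_i(R_i)$, where the weights $a_i$ are positive.

### 2.2 User and Product Constraints

User $j$ may belong to at most $u_j$ seed sets, and product $i$ must satisfy $\sum_{j\in R_i}c_{ij}\le1$. We write $b\le n$ for a known bound on the size of a feasible seed set, and $\mathrm{OPT}$ for the optimal value.

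The lower bounds hold for each of two one-product classes, both specified by a set $C\subseteq V$.

- **Target list:** every cost is $1/b$. Users in $C$ have $u_j=1$, and the others have $u_j=0$.
- **Two prices:** every $u_j$ equals $1$. Users in $C$ cost $1/b$, and the others cost $1$.

The matching upper bound allows any downward-closed family of allocations. It therefore covers all the matroid and group-knapsack constraints of Du et al. (2013a).

### 2.3 Overall Problem Formulation

**Definition 1.** A *scheme with $s$ bits per user* consists of a summarizer and an allocator, which know $n,k,b$ and share a random string.

- For each product, the summarizer sees its network and deadline, and writes a string of $\lfloor sn\rfloor$ bits.
- The allocator sees these strings, the weights and the constraints, and returns a feasible allocation.

The scheme has *ratio* $\rho$ if its expected value is at least $\rho\cdot\mathrm{OPT}$ on every instance.

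Running time is unrestricted. A summary need not be divided among the users, so $s$ is only an average and may be less than one.

## 3 Algorithm

The scheme keeps a $\gamma$ fraction of the users. About $\gamma b$ optimal seeds survive, so each retained user needs a sketch that is accurate only for sets of that size. This saves a factor $\gamma$ twice. Subsampling sets is familiar from streaming coverage (Indyk and Vakilian, 2019), and the lists below are a form of the combined reachability sketches of Cohen et al. (2014).

For a given product, draw $N=\lceil 8n(n+\ln 8k)\rceil$ independent samples of all delays. Let $\Gamma(j)\subseteq[N]\times V$ contain the pairs $(h,v)$ such that $j$ reaches $v$ by the deadline in sample $h$. Put $\Gamma(R)=\bigcup_{j\in R}\Gamma(j)$.

**Algorithm 1: Summarize one product**, with parameter $\gamma\in[1/b,1]$.

1. Choose a uniformly random $K\subseteq V$ of size $\lceil\gamma n\rceil$. Set $p=|K|/n$, $\ell=\lceil 2pb\rceil$ and $L=8\ell\ln(8kn)$.
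2. Give each element of $[N]\times V$ an independent uniform rank in $[0,1]$.
3. For $j\in K$, let $\theta_j$ be the least member of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,L/|\Gamma(j)|\}$.
4. For $j\in K$, store $j$, $\theta_j$ and the list of elements of $\Gamma(j)$ with rank at most $\theta_j$. With each element, store the least threshold in use that is at least its rank.
5. If some list has more than $4L$ entries, store nothing instead. The product then receives no seeds.

For nonempty $R\subseteq K$, put $\theta_R=\min_{j\in R}\theta_j$. The summary determines the estimate

$$F(R)=\frac{|\{e\in\Gamma(R):\operatorname{rank}(e)\le\theta_R\}|}{N\theta_R},\qquad F(\emptyset)=0 .$$

**Algorithm 2: Allocate.** Return a feasible allocation maximizing $\sum_i a_iF_i(R_i)$, subject to $R_i\subseteq K_i$ and $|R_i|\le\ell$ for all $i$.

**Remark 1.** Algorithm 2 uses exhaustive search. For uniform costs and one user matroid, a polynomial-time greedy allocator loses only a further factor $O(\log n)$; see Appendix A.2.

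## 4 Theoretical Guarantees

We begin with the trade-off between space and ratio. Its proof also supplies the reduction used for large budgets.

### 4.1 The Trade-off

**Intuition.** Each potential seed reaches about $t$ groups of followers. The eligible seeds overlap so heavily that nearly all their followers lie in the same $O(t)$ groups. About $b$ exceptional seeds each reach one additional group. Recognizing an exceptional seed requires one particular bit among roughly $t$ hidden bits of that user, and the summary can retain only an $s/t$ fraction of these. The allocator thus reaches about $t+bs/t$ groups, while the optimum reaches about $b$. The choice $t=\sqrt{sb}$ gives the bound.

**Theorem 1.** *Let $b,r\ge2$ be integers, let $n\ge3(2b)^{2r}$, and let $s\ge1/b$. On either class of Section 2.2, every scheme with $s$ bits per user has ratio*

$$\rho\le 320\,(2b)^{3/r}\sqrt{s/b}.$$

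Taking $r=\lceil\log_2 2b\rceil$ gives $\rho\le2560\sqrt{s/b}$ for all $n$ beyond a threshold of order $2^{O(\log^2b)}$. With $n$ polynomial in $b$, the bound is weaker only by an arbitrarily small power of $b$.

**Theorem 2.** *For every $\gamma\in[1/b,1]$, Algorithms 1 and 2 use $O(\gamma^2b\log^2(kn))$ bits per user and have ratio at least $\gamma/64$.*

Hence, for $2560/b<\rho\le1/64$ and large $n$, the optimal number of bits per user lies between $\Omega(\rho^2b)$ and $O(\rho^2b\log^2(kn))$.

**Analysis.** The lower bound rests on the following variant of a Matching-Contractor.

**Definition 2.** A *$(W,J)$-system* consists of finite sets $X,Y,Z$ and, for each $z\in Z$, a *block* $A_z\subseteq X$ of size $W$ with an injection $\varphi_z:A_z\to Y$. For every $z$, the *shadow*

$$\mathrm{Sh}(z)=\{\varphi_{z'}(x):z'\ne z,\ x\in A_z\cap A_{z'}\}$$

must have at most $J$ elements.

Fix such a system and integers $b\ge1$ and $m\ge2$ satisfying

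$$2bm\le W,\qquad 2|X|+m|Y|\le n. \tag{1}$$

*The network.* The users are the senders $X\times\{0,1\}$, the receivers $Y\times[m]$, and enough isolated users to make $n$ in total. For each $z$ and each $x\in A_z$, draw an independent uniform bit $\pi_{z,x}$. Join sender $(x,\pi_{z,x})$ to all of $\{\varphi_z(x)\}\times[m]$. Delays are uniform on $[0,1]$ and the deadline is $1$. Thus $\sigma(R)$ counts $R$ together with its out-neighbors.

*The constraints.* Independently of $\pi$, choose a uniform $z\in Z$ and a uniform subset $Q\subseteq A_z$ of size $bm$. For $x\in Q$, draw independent bits $\xi_x$ with $\Pr[\xi_x=1]=1/m$. Define

$$j_x=\begin{cases}(x,\pi_{z,x})&\text{if }\xi_x=1,\\(x,1-\pi_{z,x})&\text{if }\xi_x=0,\end{cases}\qquad C=\{j_x:x\in Q\}.$$

Call $j_x$ *exceptional* if $\xi_x=1$. Let $R$ be the allocator's output, and let $H$ be the number of exceptional users in $R$.

**Claim 1.** $\mathbb E\,\mathrm{OPT}\ge mb/2$, *and* $\sigma(R)\le b+m(J+1)+mH$.

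Fix the shared random string, so that the summary $M$ is a function of $\pi$. For fixed $z$, $Q$ and $x\in Q$, define the mutual information, in bits,

$$I_{z,Q,x}=I\big(\pi_{z,x};M\mid(\pi_{z,y})_{y\in Q\setminus\{x\}}\big).$$

Since at least half of the block is left out of $Q$, knowing the other bits in $Q$ does not make the summary much more useful.

**Claim 2.** $\mathbb E_{z,Q}\sum_{x\in Q}I_{z,Q,x}\le sn/|Z|$.

An allocator that is uncertain about $\pi_{z,x}$ selects many ordinary users for each exceptional one.

**Claim 3.** *For fixed $z$ and $Q$,* $\ \mathbb E H\le\dfrac{6b}{m}+\dfrac6m\sum_{x\in Q}I_{z,Q,x}$.

These bounds hold for every shared string. Averaging them gives

$$\rho\, mb/2\le\mathbb E\,\sigma(R)\le7b+m(J+1)+6sn/|Z|,$$

which proves the following lemma.

**Lemma 1.** *Under (1), every scheme with $s$ bits per user, on either class of Section 2.2, has ratio*

$$\rho\le\frac{14}{m}+\frac{2(J+1)}{b}+\frac{12\,sn}{mb|Z|}.$$

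It remains to place each point in many blocks while keeping the shadows small.

**Lemma 2.** *For all positive integers $D,r,t,\kappa$, there is a $(W,J)$-system with*

$$W=|Y|=2^D,\qquad |X|=\kappa W^r,\qquad |Z|=t|X|/W,\qquad J=4t(1+1/r)^D.$$

Theorem 1 follows by taking $m=b$ and $t=\lceil\sqrt{sb}\rceil$.

### 4.2 Large Budgets

**Intuition.** Theorem 1 requires $n$ to be much larger than $b$, so it leaves open whether, say, $n^{3/2}$ bits always give a constant ratio. To exclude this, we need blocks that are almost as large as the network. We map each block onto a lattice ball and arrange that its shadow consists of midpoints of well-separated points. These midpoints lie in a smaller ball, which in high dimension has far fewer lattice points.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all large $n$ there is $b\le n$ such that, on either class of Section 2.2, every scheme with summaries of at most $n^{2-\varepsilon}$ bits has ratio $O_\varepsilon(n^{-c})$.*

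The exponent $2$ is optimal, by Theorem 2 with $\gamma=1$.

The theorem also limits value estimation. The hard influence functions are coverage functions of $n$ sets over $n$ elements. Suppose a sketch gives estimates in $[\sigma(R)/\alpha,\sigma(R)]$ simultaneously for all $R$, with probability at least $1/2$. Maximizing the estimate gives ratio $1/(2\alpha)$. A sketch of $n^{2-\varepsilon}$ bits must therefore have $\alpha=\Omega_\varepsilon(n^c)$.

**Analysis.** We apply Lemma 1 to a second system.

**Lemma 3.** *For integers $q\ge4$ and $D\ge1$, there is a $(W,J)$-system with*

$$|X|=(24q)^D,\quad |Y|=(2q)^D,\quad |Z|=q^D,\quad W\ge(q/2)^D,\quad J=2^{-D/q^2}W.$$

For large $q$, the number $W|Z|$ of hidden bits is nearly $|X|^2$, and $W/J$ is still a positive power of $|X|$.

### 4.3 Interchangeable Users

Call the constraints *symmetric* if permuting the users preserves feasibility. This includes a common user limit combined with uniform costs and arbitrary product budgets.

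**Intuition.** Under symmetric constraints, a randomly permuted allocation remains feasible. It reaches, with constant probability, every follower who can be reached from many seeds. The summary therefore needs to describe only the other followers, and they account for few incidences. Treating high-degree elements separately is an idea of Bateni et al. (2017).

**Theorem 4.** *For symmetric constraints, there is a scheme with $O(\log^3n)$ bits per user and ratio at least $1/96$, for all $b$ and $k$.*

Thus neither large budgets nor competition among products is enough to force large summaries. The lower bounds need constraints that distinguish among users after the summaries are built.

### 4.4 Consequence for BudgetMax

Du et al. (2013a) analyze their greedy algorithm assuming that the influence estimate has small additive error on *all* sets. They then instantiate the estimate with ConTinEst, using polylogarithmically many randomizations for fixed accuracy.

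Treat the random labels of ConTinEst as shared randomness. For a fixed deadline, its estimates are determined by the identity of the least-labeled node that each user reaches in each randomization. BudgetMax with these estimates is therefore a scheme with $s=\operatorname{polylog}n$.

Theorem 1, with $r=12$ and $b=\Theta(n^{1/24})$, bounds its ratio by $O(\sqrt s\,n^{-1/96})=o(1)$. Their stated ratios for uniform and for general costs are both constant for one product, so neither holds in the worst case at that sample size. No other summary of comparable size can restore them.

This does not affect their analysis under the assumption of uniformly accurate estimates. It is also consistent with their synthetic experiments, which use 2,048 samples and typically eight seeds per product.

## 5 Conclusion

When influence is summarized before the user limits or costs are known, a ratio $\rho$ costs $\widetilde\Theta(\rho^2b)$ bits per user and product. A constant ratio can require nearly quadratic space, unless the constraints are symmetric in the users. The results are asymptotic, and we have not optimized constants. The exact trade-off when $n$ is a small power of $b$ remains open.

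## A Complete Proofs

### A.1 The Lower Bound

**Proof of Claim 1.** Split $Q$ into $b$ groups of size $m$. Each group yields an exceptional user with probability $1-(1-1/m)^m>1/2$. Selecting one from each such group is feasible. Each selected user $j_x$ reaches $\{\varphi_z(x)\}\times[m]$, and these sets are disjoint because $\varphi_z$ is injective. Hence $\mathbb E\,\mathrm{OPT}\ge mb/2$.

A feasible set is either a subset of $C$ of size at most $b$, or a single user outside $C$. In the first case, every out-neighbor of $j_x$ lies in $\mathrm{Sh}(z)\times[m]$, except for at most $m$ more when $j_x$ is exceptional. So $\sigma(R)\le b+mJ+mH$.

In the second case, a user with out-neighbors is a copy of some $x$ lying in a block $A_{z'}$. Its out-neighbors lie in $(\mathrm{Sh}(z')\cup\{\varphi_{z'}(x)\})\times[m]$. So $\sigma(R)\le1+m(J+1)$. ∎

**Proof of Claim 2.** We use the standard inequality $\sum_iI(B_i;M\mid E)\le I((B_i)_i;M\mid E)$, valid when the $B_i$ are independent given $E$. Put $S_z=I((\pi_{z,x})_{x\in A_z};M)$. Then $\sum_zS_z\le I(\pi;M)\le sn$.

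Fix $z$. For every $Q'\subseteq A_z$, the same inequality and the chain rule give

$$\sum_{x\in A_z\setminus Q'}I\big(\pi_{z,x};M\mid(\pi_{z,y})_{y\in Q'}\big)\le S_z.$$

Choose $Q$ uniformly and then $x\in Q$ uniformly. Then $Q'=Q\setminus\{x\}$ is a uniform subset of size $bm-1$, and given $Q'$ the point $x$ is uniform in $A_z\setminus Q'$. Therefore

$$\mathbb E_Q\sum_{x\in Q}I_{z,Q,x}\le\frac{bm}{W-bm+1}\,S_z\le S_z,$$

by (1). Averaging over $z$ finishes the proof. ∎

**Proof of Claim 3.** Fix $x\in Q$ and write $B=\pi_{z,x}$. Let $\Xi$ consist of $M$ and all pairs $(\pi_{z,y},\xi_y)$ with $y\in Q\setminus\{x\}$. This determines the allocator's entire input except $j_x$. For $c\in\{0,1\}$, let $\psi_\Xi(c)$ indicate whether the allocator selects $j_x$ when $j_x=(x,c)$.

Since $\xi_x$ is independent of $(\Xi,B)$,

$$\Pr[j_x\in R,\ \xi_x=1]=\tfrac1m\,\mathbb E\,\psi_\Xi(B),\qquad \Pr[j_x\in R]\ge\big(1-\tfrac1m\big)\,\mathbb E\,\psi_\Xi(1-B). \tag{2}$$

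Let $\eta=\min_c\Pr[B=c\mid\Xi]$, and let $h_2$ denote binary entropy. If $\eta\ge1/4$, the two conditional probabilities differ by a factor of at most $3$. If $\eta<1/4$, then $1-h_2(\eta)>1-h_2(1/4)>1/6$. In both cases,

$$\mathbb E[\psi_\Xi(B)\mid\Xi]\le3\,\mathbb E[\psi_\Xi(1-B)\mid\Xi]+6\big(1-h_2(\eta)\big).$$

The bits $\xi$ are independent of $(\pi,M)$, and $B$ is independent of the other bits of $\pi$. Hence $\mathbb E[1-h_2(\eta)]=I(B;\Xi)=I_{z,Q,x}$. Taking expectations and using (2),

$$\Pr[j_x\in R,\ \xi_x=1]\le\frac{3}{m-1}\Pr[j_x\in R]+\frac6m I_{z,Q,x}.$$

Sum over $x\in Q$, and use $|R|\le b$ and $m-1\ge m/2$. ∎

**Proof of Lemma 2.** Put $\Lambda=(1+1/r)^D$. For words $c,c'\in[r]^D$, let $\mathrm{ag}(c,c')$ be the number of positions where they agree. Independent uniform words satisfy $\mathbb E\,2^{\mathrm{ag}(c,c')}=\Lambda$.

There are consequently $2t$ words for which $2^{\mathrm{ag}}$, summed over ordered pairs of distinct indices, is at most $4t^2\Lambda$. At most $t$ indices contribute more than $4t\Lambda$ as the first member of a pair. Keep $t$ of the other indices, and call their words $c^1,\dots,c^t$. Then

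$$\sum_{a'\ne a}2^{\mathrm{ag}(c^a,c^{a'})}\le4t\Lambda\qquad\text{for every }a\in[t]. \tag{3}$$

Let $X=[\kappa]\times\{0,1\}^{D\times r}$ and $Y=\{0,1\}^D$. Thus a point of $X$ is a tag together with a binary matrix. Word $c^a$ selects the entry $(d,c^a_d)$ in each row $d$. Write $x|_a\in Y$ for the selected entries.

A block of *type* $a$ is obtained by fixing the tag and all unselected entries. Its map is $x\mapsto x|_a$, which is a bijection onto $Y$. The blocks of each type partition $X$. Indexing blocks by their type and fixed data gives $|Z|=t|X|/W$.

A block of type $a$ meets no other block of that type. As $x$ ranges over it, $x|_{a'}$ varies only in the positions where $c^a$ and $c^{a'}$ agree. So $x|_{a'}$ takes $2^{\mathrm{ag}(c^a,c^{a'})}$ values, and (3) bounds the shadow. ∎

**Proof of Theorem 1.** Take

$$m=b,\quad D=\lceil\log_2(2b^2)\rceil,\quad W=2^D,\quad t=\lceil\sqrt{sb}\rceil,\quad\kappa=\lfloor n/(3W^r)\rfloor.$$

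Then $2b^2\le W<4b^2$ and $\kappa\ge1$. The system of Lemma 2 has $n/6\le|X|\le n/3$. Also $m|Y|=bW\le W^2\le|X|$, so (1) holds.

Since $|Z|\ge tn/(24b^2)$, Lemma 1 gives

$$\rho\le\frac{16}{b}+\frac{8t\Lambda}{b}+\frac{288s}{t}.$$

Because $sb\ge1$, we have $\sqrt{sb}\le t\le2\sqrt{sb}$ and $1/b\le\sqrt{s/b}$. Thus $\rho\le320\Lambda\sqrt{s/b}$. Finally, $\Lambda\le2^{3D/(2r)}\le(2b)^{3/r}$. ∎

### A.2 The Matching Upper Bound

If $U$ is a sum of independent $[0,1]$-valued variables with $\mathbb EU=\mu$, then for every $\alpha\ge0$,

$$\Pr\big[U\notin[\mu/2-\alpha,\ 2\mu+\alpha]\big]\le2e^{-\alpha-\mu/8}. \tag{4}$$

This follows from Markov's inequality and the bounds $\mathbb E e^{U}\le e^{(e-1)\mu}$ and $\mathbb E e^{-U}\le e^{-(1-1/e)\mu}$.

**Proof of Theorem 2.** Fix a product and its set $K$. For nonempty $R$, apply (4) to $|\Gamma(R)|/n$, whose mean is at least $N/n$. With failure probability at most $2^{n+1}e^{-N/(8n)}\le1/(4k)$,

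$$\sigma(R)/2\le|\Gamma(R)|/N\le2\sigma(R)\qquad\text{for all }R. \tag{5}$$

Now fix $\Gamma$, and consider a nonempty $R\subseteq K$ with $|R|\le\ell$. If $\theta_R=1$, then $F(R)=|\Gamma(R)|/N$. Otherwise the numerator of $F(R)$ has mean $\theta_R|\Gamma(R)|\ge L$. There are at most $n^\ell$ such sets. By (4), all their estimates are within a factor $2$ of $|\Gamma(R)|/N$, except with probability $2n^\ell e^{-L/8}\le1/(4k)$. On this event, each list has at most $2\theta_j|\Gamma(j)|\le4L$ entries.

Conditioned on any $K_1,\dots,K_k$, all products therefore succeed with probability at least $1/2$. Every relevant $F_i(R)$ is then within a factor $4$ of $\sigma_i(R)$. Algorithm 2 then obtains at least $\mathrm{OPT}'/16$, where $\mathrm{OPT}'$ is the true optimum subject to $R_i\subseteq K_i$ and $|R_i|\le\ell$.

Let $(O_i)$ be an optimal allocation. Order each $O_i$, and keep the first $\ell$ members of $O_i\cap K_i$, or all of them if there are fewer. The result is feasible by downward closure. Given $j\in K_i$, the expected number of its predecessors in $K_i$ is at most $pb\le\ell/2$. By Markov's inequality, each $j\in O_i$ is kept with probability at least $p/2$.

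By submodularity, each kept user contributes at least its marginal gain over all its predecessors in $O_i$. Hence $\mathbb E\,\mathrm{OPT}'\ge p\,\mathrm{OPT}/2$, and the ratio is at least $p/64\ge\gamma/64$.

Finally, $|K|\le2\gamma n$ and $\ell\le5\gamma b$. Each list entry uses $O(\log(kn))$ bits. The summary thus has $O(\gamma^2bn\log^2(kn))$ bits. ∎

**Proof of Remark 1.** Since $N\le|\Gamma(j)|\le Nn$, at most $\log_2n+2$ thresholds occur. Define

$$G(R)=\sum_\theta F(\{j\in R:\theta_j=\theta\}).$$

Each term is a scaled coverage function of the stored lists, so $G$ is monotone and submodular. On the success event, subadditivity and monotonicity give

$$\sigma(R)/4\le G(R)\le4(\log_2n+2)\,\sigma(R)$$

for $R\subseteq K$ with $|R|\le\ell$. With uniform costs, the restricted allocations form an intersection of two matroids. Greedy achieves $1/3$ of the maximum of a normalized monotone submodular function over such a family (Fisher et al., 1978). Apply it to $\sum_ia_iG_i$. ∎

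### A.3 Large Budgets

**Proof of Lemma 3.** Let $Z=\{0,\dots,q-1\}^D$ and $\lambda=2^{D/q^2}$, and define

$$B_i=\{w\in Z:\|w\|_2^2\le(q^2-i)D\}.$$

Then $|B_0|=q^D$, $|B_{q^2}|=1$ and $B_{q^2+1}=\emptyset$. Let $i\le q^2$ be the first index with $|B_{i+1}|<|B_i|/\lambda$. Put $W=|B_i|$. By minimality, $W\ge q^D/\lambda^i\ge(q/2)^D$.

We next find a coloring $\chi:Z\to[12^D]$ such that distinct points of equal color satisfy

$$w\equiv w'\pmod 2,\qquad\|(w-w')/2\|_2^2\ge D. \tag{6}$$

An integer vector $v$ with $\|v\|_2^2<D$ has $\|v\|_1<D$. The number of such vectors, including zero, is at most $\sum_{v\in\mathbb Z^D}2^{D-\|v\|_1}=6^D$. Greedy coloring therefore achieves (6) with $6^D$ separate colors for each of the $2^D$ parity classes.

Let $Y=\{0,\dots,2q-1\}^D$ and $X=Y\times[12^D]$. For $z\in Z$ and $w\in B_i$, define

$$x(z,w)=\big(z+\lfloor w/2\rfloor,\ \chi(w)\big),\qquad\varphi_z(x(z,w))=z+w,$$

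and let $A_z=\{x(z,w):w\in B_i\}$.

Suppose $x(z,w)=x(z',w')$. Then $w\equiv w'\pmod2$, so $z'-z=(w-w')/2$. In particular, $z=z'$ exactly when $w=w'$. Thus $|A_z|=W$, and $\varphi_z$ is a well-defined injection.

If $z'\ne z$, the image of this point under $\varphi_{z'}$ is $z'+w'=z+(w+w')/2$. The midpoint $(w+w')/2$ lies in $Z$. By (6),

$$\Big\|\frac{w+w'}2\Big\|_2^2=\frac{\|w\|_2^2+\|w'\|_2^2}{2}-\Big\|\frac{w-w'}2\Big\|_2^2\le(q^2-i-1)D.$$

Hence $\mathrm{Sh}(z)\subseteq z+B_{i+1}$, which has fewer than $W/\lambda$ elements. ∎

**Proof of Theorem 3.** Fix an integer $q\ge4$ with $(24q)^\varepsilon\ge2304$. Let $D$ be the largest multiple of $2q^2$ with $3(24q)^D\le n$. For large $n$ it is positive, and $n=\Theta_\varepsilon((24q)^D)$.

Use the system of Lemma 3 with $m=2^{D/(2q^2)}$ and $b=\lfloor W/(2m)\rfloor$. Since $W\ge2^D\ge m^2\ge2m$, we have $b\ge W/(4m)$ and $J=W/m^2\ge1$. Also $m|Y|\le|X|$, so (1) holds. Lemma 1 gives

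$$\rho\le\frac{30}{m}+\frac{48\,n^{2-\varepsilon}}{(q^2/2)^D}\le\frac{30}{m}+O_\varepsilon\!\left(\Big(\frac{1152}{(24q)^\varepsilon}\Big)^D\right)=O_\varepsilon(1/m).$$

This is $O_\varepsilon(n^{-c})$ for $c=1/(2q^2\log_2(24q))$. ∎

### A.4 Interchangeable Users

**Proof of Theorem 4.** Use the value $N=O(n^2)$ corresponding to $k=1$. For each product, fix delay samples satisfying (5); such samples exist. Write $g(R)=|\Gamma(R)|$. Let $\tau(\beta)$ be the mean of $g$ on a uniform subset of $\beta$ users. This is nondecreasing in $\beta$.

*The summary.* For each power of two $\beta\le n$, put $\tau_\beta=\lceil\tau(\beta)\rceil\le2\tau(\beta)$. Let $d_e$ be the number of users $j$ with $e\in\Gamma(j)$. Call $e$ *heavy* if $d_e\ge n/\beta$, and *light* otherwise.

A uniform $\beta$-subset covers $e$ with probability at least $1-\exp(-\beta d_e/n)\ge\frac12\min\{1,\beta d_e/n\}$. Consequently,

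$$\#\{\text{heavy elements}\}\le2\tau_\beta,\qquad\sum_{e\text{ light}}d_e\le2\tau_\beta n/\beta. \tag{7}$$

Put $\alpha=2\beta\ln n+3$. Sample each light element independently with probability $p=\min\{1,\alpha/\tau_\beta\}$. Let $g'(R)$ count the light elements of $\Gamma(R)$, and let $\widehat g(R)$ be $1/p$ times the number of sampled ones.

By (4) and a union bound, with probability at least $1-2e^{-3}$,

$$g'(R)/2-\tau_\beta\le\widehat g(R)\le2g'(R)+\tau_\beta\qquad\text{whenever }\beta\le|R|<2\beta. \tag{8}$$

When $p=1$, this holds trivially. By (7) and Markov's inequality, with probability at least $1/2$ the sampled elements have total degree at most $4\alpha n/\beta=O(n\log n)$.

Fix a sample with both properties, and store its incidences and $\tau_\beta$. Over all $\beta$, this takes $O(n\log^3n)$ bits.

*The allocation.* For $\beta\le|R|<2\beta$, define $\Phi(R)=\widehat g(R)+2\tau_\beta$ using the sample at scale $\beta$. Put $\Phi(\emptyset)=0$. By (7) and (8),

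$$g(R)/2\le\Phi(R)\le6\big(g(R)+\tau(|R|)\big).$$

Find a feasible $(R_i)$ maximizing $\sum_ia_i\Phi_i(R_i)$. With probability $1/2$, return it. Otherwise, return its image under one uniformly random permutation of the users, which is feasible by symmetry.

Let $(O_i)$ be optimal. Measured by the functions $g_i$, the expected value of the output is

$$\frac12\sum_ia_i\big(g_i(R_i)+\tau_i(|R_i|)\big)\ge\frac1{12}\sum_ia_i\Phi_i(R_i)\ge\frac1{12}\sum_ia_i\Phi_i(O_i)\ge\frac1{24}\sum_ia_ig_i(O_i).$$

Converting from $g_i/N$ to $\sigma_i$ by (5) loses a factor of at most $4$. ∎
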